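# Sequential Diagnosis without Enumerating Diagnoses: A Tight ln log n Overhead for Minimum-Cardinality Faults in the Black-Box Model

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sequential diagnosis* locates the faulty axioms of a knowledge base by putting queries to an oracle. If all $d$ minimal diagnoses are listed and have at most $k$ elements, then $\log d+O(k)$ queries single out any one of them. The list, however, can be exponentially long. We study how many queries are needed when only polynomially many calls to a black-box reasoner are allowed.

We present a randomized algorithm for monotonic logics whose queries ask whether a set of axioms is entirely correct. It always finds the faults. If there are $n$ axioms and the actual diagnosis has minimum cardinality $k$, it computes only $O(\varepsilon^{-1}\log\log n)$ *arbitrary* minimal diagnoses and asks at most
$$(1+\varepsilon)\,\log d\cdot\ln\log n+O\big((k+1)/\varepsilon^2\big)$$
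queries in expectation. We also give a version for unequal fault probabilities.

The factor $\ln\log n$ is optimal, including its constant. For infinitely many $n$, every algorithm that learns about the problem only through $2^{n^{1/3}}$ diagnosis checks and yes/no questions about the set of faults needs $(1-o(1))\log d\cdot\ln\log n$ queries on some instance with $k\le\log d$. Randomization is necessary: with polynomially many checks, deterministic algorithms in this model are no better in the worst case than ignoring the reasoner, up to $O(k)$ queries.

## 1. Introduction

**Model-based diagnosis** explains a system's misbehavior by a set of components whose failure accounts for the observations (Reiter, 1987; de Kleer and Williams, 1987). Such a set is a *diagnosis*. In knowledge base debugging the components are axioms. There are usually many minimal diagnoses, and the observations do not tell which one is the *actual diagnosis*.

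**Sequential diagnosis** resolves this ambiguity by querying an oracle, such as a domain expert. It consumes two resources: oracle queries and calls to a logical reasoner. A *black-box* method uses the reasoner only through its answers, and so applies to many logics.

**The bottleneck** is the computation of diagnoses. Rodler, Schmid and Schekotihin (2017) showed that, given a set of *leading diagnoses*, one can optimize a query consisting of axioms without any reasoner calls. In their experiments, query computation became a minor expense, whereas the time for diagnosis computation roughly doubled with every ten further leading diagnoses. Moreover, their queries are optimized for the leading diagnoses only, and no bound relates the length of a session to the number of *all* minimal diagnoses. This raises a question:

> Can a session be almost as short as if all minimal diagnoses were known, although almost none of them is ever computed?

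**Two benchmarks** frame the question. Suppose there are $n$ axioms and $d$ minimal diagnoses, all of size $k\ge1$, and one of them is the actual diagnosis. With the full list, $\log d+O(k)$ queries suffice (Triesch, 1996), and $\log d$ are necessary. With no reasoner at all, group testing uses $k\log(n/k)+O(k)$ queries (Hwang, 1972). The two bounds can differ by a factor of order $\log n$. To our knowledge, the second was the best general bound for polynomially many reasoner calls.

**Contributions.**

1. We give a randomized algorithm with $O(\varepsilon^{-1}n\log\log n)$ diagnosis checks that finds any minimum-cardinality actual diagnosis with $(1+\varepsilon)\log d\cdot\ln\log n+O((k+1)/\varepsilon^2)$ expected queries (Corollary 1). It needs to know neither $d$ nor $k$.
2. This follows from a bound for every actual diagnosis and unequal fault probabilities of at most $1/3$ (Theorem 1). That bound also controls the expected session length under the usual model of independent faults (Corollary 2).
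3. In the black-box model of Sec. 4.1, the leading term cannot be improved, even with $2^{n^{1/3}}$ checks and arbitrary yes/no questions about the set of faults (Theorem 2).
4. In the same model, a deterministic algorithm with $T$ checks needs $\lfloor k\log(n/k)\rfloor$ queries on some instance with at most $T+2$ minimal diagnoses, whenever $k$ is a proper divisor of $n$ (Proposition 3).

For example, let $k=\sqrt n$ and $d=2^k$. The full list gives $O(k)$ queries but has exponential length. Group testing needs $\Theta(k\log n)$ queries. Our algorithm asks $O(k\log\log n)$ and computes $O(\log\log n)$ diagnoses.

**The method** uses the oracle to shrink a set of suspects at random while keeping all faults in it. Once the set is sparse, *every* minimal diagnosis inside it is likely to contain most of the faults. Hence one arbitrary minimal diagnosis, which is cheap to compute, reveals many faults at once.

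**Organization.** Sec. 2 fixes the setting. Sec. 3 presents and analyzes the algorithm, and Sec. 4 proves the lower bounds. Related work and conclusions follow in Sec. 5 and 6. Appendix A contains the remaining proofs.

## 2. Preliminaries

We write $\log$ for the binary and $\ln$ for the natural logarithm.

### 2.1 Knowledge Base Debugging

We use the framework of Rodler et al. (2017), who also reduce Reiter's diagnosis problem to it. Entailment is monotonic, extensive and transitive. A *diagnosis problem instance* (DPI) $\langle\mathcal K,\mathcal B,P,N\rangle_R$ consists of

- a set $\mathcal K$ of $n$ possibly faulty axioms and a trusted background $\mathcal B$,
- positive test cases $P$ and negative test cases $N$, each test case being a set of sentences, and
- requirements $R$, such as consistency or coherency.

We assume that a requirement satisfied by a knowledge base is satisfied by every knowledge base it entails. Call a set of sentences *admissible* if it satisfies $R$ and entails no member of $N$.

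**Definition 1 (Diagnosis, Check).** A set $X\subseteq\mathcal K$ is a *diagnosis* iff $(\mathcal K\setminus X)\cup\mathcal B\cup\bigcup P$ is admissible. We write $\mathbf{minD}$ for the set of all $\subseteq$-minimal diagnoses and put $d:=|\mathbf{minD}|$. A *check* is a test whether a given $X$ is a diagnosis.

A check costs at most $|R|+|N|$ reasoner calls. Unless stated otherwise, diagnoses and checks refer to the input DPI.

### 2.2 Sequential Diagnosis

The oracle answers according to a fixed admissible knowledge base $\mathit{Ref}$ that entails $\mathcal B\cup\bigcup P$. The *actual diagnosis* is
$$F:=\{\alpha\in\mathcal K\mid \mathit{Ref}\not\models\alpha\}.$$
Its elements are the *faults*, and $k:=|F|$.

A *query* is a set $Q\subseteq\mathcal K$. The answer is positive iff $\mathit{Ref}\models Q$, that is, iff $Q\cap F=\emptyset$. An answered query is added to $P$ or $N$ accordingly. This is the form of the explicit-entailments queries of Rodler et al. (2017). We keep no leading diagnoses, so we do not require a query to discriminate among them.

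**Proposition 1.**

1. Supersets of diagnoses are diagnoses, and $F$ is a diagnosis.
2. Given a diagnosis $X$, a minimal diagnosis inside $X$ can be computed with $|X|$ checks.
3. If $\{\alpha\}$ has been answered negatively for every $\alpha\in F$, then $F$ is the only minimal diagnosis of the updated DPI.

Thus identifying $F$ in this way achieves the strictest diagnostic goal considered by Rodler et al.

### 2.3 Fault Probabilities

Each axiom $\alpha$ has a fault probability $p_\alpha$ and *odds* $w(\alpha):=p_\alpha/(1-p_\alpha)$. We assume
$$2^{-\lambda}\le w(\alpha)\le\tfrac12\qquad\text{for some }\lambda\ge2 .$$
If all probabilities are at least $n^{-O(1)}$, then $\lambda=O(\log n)$. Put
$$\ell(\alpha):=\log\frac1{w(\alpha)}\in[1,\lambda],\qquad \ell(X):=\sum_{\alpha\in X}\ell(\alpha),\qquad w(X):=2^{-\ell(X)},\qquad \rho:=\sum_{\alpha\in\mathcal K}w(\alpha).$$
Under independent faults, the probability that exactly the axioms in $X$ are faulty is proportional to $w(X)$.

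**Definition 2 (Ambiguity).** The *ambiguity* of $F$ is
$$L(F):=\log\sum_{D\in\mathbf{minD}}\max\Big\{1,\frac{w(D)}{w(F)}\Big\}.$$

In particular, $L(F)=\log d$ if $F$ is a most probable diagnosis.

## 3. Sequential Diagnosis by Random Thinning

### 3.1 Intuition and Overview

Let $F$ have minimum cardinality. Suppose a set $S$ contains $F$ and contains every other axiom independently with probability $2^{-s}$. A minimal diagnosis with $r$ elements outside $F$ lies in $S$ with probability $2^{-sr}$. So, typically, each minimal diagnosis $D\subseteq S$ has at most about $(\log d)/s$ elements outside $F$. Since $|D|\ge|F|$, it also misses at most that many faults.

After inspecting the axioms of one such $D$, only about $(\log d)/s$ faults remain unconfirmed. Halving $S$ once more costs about one query per unconfirmed fault. After $\log n$ halvings almost nothing is left. The total is about
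$$\sum_{s\le\log n}\frac{\log d}{s}\approx\log d\cdot\ln\log n .$$

Sec. 3.2 implements the halving. Sec. 3.3 gives the algorithm, which thins improbable axioms faster than probable ones. Sec. 3.4 and 3.5 turn the estimate into a proof.

### 3.2 Thinning a Set of Suspects

The following procedure gives random labels in $[0,1)$ to the axioms in $S$. The *intervals of depth $h$* are the $2^h$ dyadic intervals of length $2^{-h}$. An interval is *occupied* if it contains the label of a fault. One query tells whether a union of intervals contains an occupied one. Empty queries are skipped.

**Algorithm 1: Thin$(S,s)$**, for an integer $s\ge1$.

1. Ask $S$. If the answer is positive, return $\emptyset$. Otherwise give the axioms in $S$ fresh independent uniform labels.
2. For $h=1,2,\dots$, test every interval of depth $h$. Stop at the first $h$ for which at most half of them are occupied.
3. Inside each occupied interval, find the occupied intervals of depth $h+s$ from left to right. Find each by binary search, then ask whether another lies to its right.
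4. While the occupied intervals of the current depth have total length above $2^{-s}$, test both halves of each of them and pass to the next depth.
5. Return the axioms whose labels lie in occupied intervals of the current depth.

**Lemma 1.** Let $u:=|S\cap F|$ and let $S'$ be the output of Thin$(S,s)$.

1. $S\cap F\subseteq S'\subseteq S$.
2. $\Pr[A\subseteq S']\le2^{-s|A|}$ for every fixed $A\subseteq S\setminus F$.
3. The procedure asks at most one query if $u=0$, and at most $(s+16)u$ queries in expectation otherwise.

### 3.3 The Suggested Algorithm

Fix $\varepsilon\in(0,1]$ and put
$$\delta:=\varepsilon/50,\qquad C:=\lceil\log_{1+\delta}\lambda\rceil,\qquad\tau_j:=(1+\delta)^{j-C}.$$
The *class* of an axiom is $c(\alpha):=\lceil\log_{1+\delta}\ell(\alpha)\rceil\in\{0,\dots,C\}$. Let $\mathcal K_c$ be the set of axioms of class $c$, and let $\kappa$ be the number of non-empty classes. Then $\kappa=O(\varepsilon^{-1}\log\lambda)$, and $\kappa=1$ if all odds are equal.

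The thinning schedule is
$$s(c,j):=\lfloor(1+\delta)^c\,\tau_j\rfloor\qquad(-1\le j\le C).$$
It satisfies $s(c,-1)=0$ and
$$\tau_j\,\ell(\alpha)-1\;<\;s(c(\alpha),j)\;\le\;(1+\delta)\,\tau_j\,\ell(\alpha).\tag{1}$$

The algorithm maintains a set $S$ of suspects and a set $G$ of confirmed faults. To *inspect* $\alpha$ means to ask $\{\alpha\}$, remove $\alpha$ from $S$, and add it to $G$ if the answer is negative.

**Algorithm 2: Sequential Diagnosis by Thinning.**

1. $S\leftarrow$ Thin$(\mathcal K,\lceil\delta^{-2}\rceil+1)$ and $G\leftarrow\emptyset$.
2. For each *phase* $j=0,\dots,C$:
   - (a) For each class $c$ with $S\cap\mathcal K_c\ne\emptyset$ and $s(c,j)>s(c,j-1)$, replace $S\cap\mathcal K_c$ by Thin$(S\cap\mathcal K_c,\ s(c,j)-s(c,j-1))$.
   - (b) Compute any minimal diagnosis $D_j\subseteq S\cup G$.
   - (c) Inspect every axiom in $D_j\cap S$.
3. Inspect every axiom remaining in $S$, and return $G$.

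Throughout the run, $G\subseteq F\subseteq S\cup G$. Hence $S\cup G$ is a diagnosis and step 2(b) is possible. The output is always $F$, and Proposition 1(3) applies.

### 3.4 Overlap of the Computed Diagnoses with the Actual Diagnosis

The next lemma bounds both the correct axioms that $D_j$ accuses and the faults that it misses. It holds however $D_j$ is chosen.

**Lemma 2.** For every phase $j$,
$$\mathbb E\big[\,\delta^{-2}\,|D_j\setminus F|+\tau_j\,\ell(F\setminus D_j)\,\big]\le L(F).$$

*Proof.* Let $S_j$ be the set of suspects after step 2(a) of phase $j$, and fix $A\subseteq\mathcal K\setminus F$. The schedule is fixed in advance, and every call of Thin uses fresh labels. We can therefore apply Lemma 1(2) to the calls in turn, each time conditioning on the past. Inspections only remove suspects. With (1), this gives
$$\Pr[A\subseteq S_j]\le\prod_{\alpha\in A}2^{-\lceil\delta^{-2}\rceil-1-s(c(\alpha),j)}\le2^{-\delta^{-2}|A|-\tau_j\ell(A)}.\tag{2}$$

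Let $Y$ be the random variable in the statement. If $D_j=D$, then $D\setminus F\subseteq S_j$. Hence
$$
\begin{aligned}
\mathbb E\,2^{Y}
&\le\sum_{D\in\mathbf{minD}}\Pr[D\setminus F\subseteq S_j]\;2^{\,\delta^{-2}|D\setminus F|+\tau_j\ell(F\setminus D)}\\
&\le\sum_{D\in\mathbf{minD}}2^{\,\tau_j(\ell(F\setminus D)-\ell(D\setminus F))}
=\sum_{D\in\mathbf{minD}}\Big(\frac{w(D)}{w(F)}\Big)^{\tau_j}\le2^{L(F)}.
\end{aligned}
$$
The last step uses $0<\tau_j\le1$. Jensen's inequality yields $\mathbb E\,Y\le L(F)$. ∎

### 3.5 Complexity and Solution Produced

**Theorem 1.** Let all odds lie in $[2^{-\lambda},1/2]$ with $\lambda\ge2$, and let $\varepsilon\in(0,1]$. Algorithm 2 always returns $F$. It computes $O(\varepsilon^{-1}\log\lambda)$ minimal diagnoses, using $O(\varepsilon^{-1}n\log\lambda)$ checks. Its other work is polynomial in $n$, $\lambda$ and $1/\varepsilon$. For every fixed $F$, the expected number of queries is at most
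$$(1+\varepsilon)\,L(F)\ln\lambda+\rho+O\big(k/\varepsilon^2+\kappa\big).$$

*Proof.* Correctness was shown in Sec. 3.3. There are $C+1$ phases, each with at most $n$ checks. A call of Thin$(\cdot,s)$ uses only $s+O(\log n)$ bits of each label, so the other work is polynomial.

It remains to count queries. Write $L:=L(F)$. From $\ln(1+\delta)\ge\delta/(1+\delta)$ and $\ln\lambda>1/2$ we get
$$\delta C\le\delta+(1+\delta)\ln\lambda\le(1+3\delta)\ln\lambda.\tag{3}$$

*Inspections.* Each fault is inspected once. By Lemma 2 and (3), the expected number of correct axioms inspected in step 2(c) is at most
$$(C+1)\,\delta^2L\le\delta(1+5\delta)\,L\ln\lambda .$$
By (2) with $\tau_C=1$, a correct axiom $\alpha$ reaches step 3 with probability at most $w(\alpha)$. Such axioms contribute at most $\rho$.

*Calls of Thin on sets without faults.* Such a call costs at most one query and removes the whole set. These calls contribute at most $\kappa+1$.

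*Other calls of Thin.* By Lemma 1(3), it suffices to charge $s+16$ to every fault in the argument of a call with parameter $s$. The call in step 1 contributes $O(k/\delta^2)$.

For a fault $\alpha$, let $j(\alpha)$ be the last phase at whose start $\alpha\in S$, and put $\sigma:=s(c(\alpha),j(\alpha))$. The parameters of the calls in step 2 that involve $\alpha$ sum to $\sigma$. Such calls occur only in phases $j$ with $1\le(1+\delta)^{c(\alpha)}\tau_j<\sigma+1$. Their number is therefore at most
$$1+\frac2\delta\ln(\sigma+1)\le2\delta\sigma+5\delta^{-2}.$$
Here we used $\ln(\sigma+1)=\ln(\delta^2(\sigma+1))+2\ln(1/\delta)\le\delta^2\sigma+2/\delta$. By (1), the total charge to $\alpha$ in step 2 is at most
$$(1+32\delta)(1+\delta)\,\tau_{j(\alpha)}\,\ell(\alpha)+80\delta^{-2}.$$

Now $\tau_{j(\alpha)}=\tau_0+\delta\sum_{j<j(\alpha)}\tau_j$. Moreover, $\alpha\notin D_j$ for every $j<j(\alpha)$, since otherwise $\alpha$ would have left $S$ in phase $j$. Consequently,
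$$\sum_{\alpha\in F}\tau_{j(\alpha)}\,\ell(\alpha)\le\tau_0\,\ell(F)+\delta\sum_{j=0}^{C-1}\tau_j\,\ell(F\setminus D_j).$$
The first term is at most $k$, because $\tau_0\le1/\lambda$. By Lemma 2 and (3), the second has expectation at most $\delta CL\le(1+3\delta)L\ln\lambda$.

*Total.* Since $\delta\le1/50$, the coefficient of $L\ln\lambda$ is at most
$$(1+32\delta)(1+\delta)(1+3\delta)+\delta(1+5\delta)\le1+40\delta\le1+\varepsilon .$$
The remaining terms are $\rho+O(k/\delta^2+\kappa)$. ∎

**Corollary 1.** Let $n\ge4$, and run Algorithm 2 with all odds equal to $1/n$. If $F$ is a minimum-cardinality diagnosis, the expected number of queries is at most
$$(1+\varepsilon)\log d\cdot\ln\log n+O\big((k+1)/\varepsilon^2\big).$$

*Proof.* Here $\lambda=\log n$, $\rho=\kappa=1$ and $L(F)=\log d$. ∎

The next corollary bounds the expected session length $\sum_D p(D)\,q_\#(D)$, where $q_\#(D)$ is the number of queries asked when $F=D$. This is the objective stated by Rodler et al. (2017).

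**Corollary 2.** Under the assumptions of Theorem 1, draw $F$ from $\mathbf{minD}$ with probability $p(F)$ proportional to $w(F)$, and let $\mu:=\mathbb E|F|$. The expected number of queries is at most
$$(1+\varepsilon)(\log d+1)\ln\lambda+\rho+O(\mu/\varepsilon^2+\kappa).$$
If $F$ is instead drawn in this way from the set of all diagnoses, the bound holds with $\log d+H+1$ in place of $\log d+1$, where $H$ is the entropy of $p$.

*Proof.* In both cases $L(F)\le\log(d+1/p(F))$. In the first case $\mathbb E[1/p(F)]=d$, so $\mathbb E\,L(F)\le\log(2d)$ by Jensen's inequality. In the second case, use $d+1/p(F)\le2d/p(F)$. ∎

**Remark 1.** Where checks take polynomial time, as in Horn logic, Algorithm 2 is a polynomial-time algorithm. It never solves the NP-hard problem of finding a most probable or minimum-cardinality diagnosis.

## 4. Optimality of the Suggested Algorithm

### 4.1 The Black-Box Model

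A *black-box algorithm* is given the names of the $n$ axioms and learns about the DPI only through checks. Its computation is unrestricted. In this section it may ask the oracle *any* yes/no question whose answer is determined by $F$. Such questions include all queries $Q\subseteq\mathcal K$.

We describe instances by their minimal diagnoses. The following proposition justifies this.

**Proposition 2.** Let $\mathbf M$ be a non-empty family of pairwise incomparable subsets of $\mathcal K$. There is a propositional Horn DPI with $\mathbf{minD}=\mathbf M$ in which every member of $\mathbf M$ is a possible actual diagnosis. After queries $Q\subseteq\mathcal K$ have been answered, a check for the updated DPI reduces to one check for the input DPI.

In all instances below, $\mathcal K$ is divided into $k$ *parts* $V_1,\dots,V_k$ of size $v=n/k$, and the algorithm may know this division. A *transversal* $X$ contains exactly one axiom $X_t$ from each part $V_t$.

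### 4.2 Randomized Algorithms

**Theorem 2.** Let $\eta>0$, let $b$ be a sufficiently large integer, and put $k:=b2^b$ and $n:=b4^b$. For every randomized black-box algorithm that makes at most $2^{n^{1/3}}$ checks, there is a DPI with $n$ axioms such that:

1. all $d$ minimal diagnoses have cardinality $k$, and $k\le\log d\le k+1$;
2. if $F$ is drawn uniformly from them, the algorithm outputs $F$ after at most $(1-\eta)\log d\cdot\ln\log n$ queries with probability at most $\eta$.

An algorithm that is always correct thus needs $(1-o(1))\log d\cdot\ln\log n$ expected queries on these instances. Corollary 1 with $\varepsilon=(\ln\log n)^{-1/3}$ gives $(1+o(1))\log d\cdot\ln\log n$ on them.

The proof hides $F$ behind layers of decoy diagnoses, each layer agreeing with $F$ on more parts than the previous one. To see past a layer, the algorithm must learn about $\log d$ bits on the parts where that layer is random. It cannot tell which of these parts the next layer will disclose. The bits spent on those parts are wasted, and the waste adds up to a harmonic sum.

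*Proof.* We may assume $\eta<1$. All asymptotics refer to $b\to\infty$.

**Parameters.** We have $v=2^b$. Put
$$m_i:=\lceil2^b\,b^{1-i/b}\rceil\quad(0\le i\le b),\qquad\theta_i:=1-\frac{m_{i+1}}{m_i}\quad(0\le i<b),\qquad\Lambda:=k-\lceil2\log n\rceil .$$
Then $m_0=k$ and $v^{m_b}=2^k$. Uniformly in $i$, we have $\theta_i=(1+o(1))(\ln b)/b$. Hence
$$\sum_{i<b}\theta_i=(1+o(1))\ln b .\tag{4}$$

**The random instance.** Choose the following independently:

- a uniformly random transversal $F$;
- index sets $\{1,\dots,k\}=I_0\supset I_1\supset\dots\supset I_b$, where $I_{i+1}$ is a uniformly random subset of $I_i$ of size $m_{i+1}$;
- for each $i<b$, a list of $n2^\Lambda$ independent uniform transversals, called *seeds*.

For $i<b$, the layer $\mathbf J_i$ has one member for each seed in list $i$. That member agrees with the seed on $I_i$ and with $F$ outside $I_i$. The last layer $\mathbf J_b$ consists of all $2^k$ transversals that agree with $F$ outside $I_b$. Put
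$$\mathbf M_i:=\mathbf J_0\cup\dots\cup\mathbf J_i,\qquad\mathbf M:=\mathbf M_b .$$
Since $n2^\Lambda\le2^k/n$, we have $2^k\le|\mathbf M|\le(1+b/n)2^k$. This gives property 1.

**Runs.** Let $T:=\lfloor2^{n^{1/3}}\rfloor$ and $q:=\lfloor(1-\eta/2)\,k\ln b\rfloor$. Fix the algorithm's coins. Whatever answers it receives, stop it without output if it tries to exceed $q$ queries or $T$ checks. If it outputs a set, let it make one final check of that set.

In the *real run*, queries are answered according to $F$ and checks according to $\mathbf M$. For $i<b$, *run $i$* answers queries according to $F$ and checks according to $\mathbf M_i$. We show that the real run outputs $F$ with probability $o(1)$.

For a set $X$ that meets every part, and an index set $I$, define
$$x(X,I):=\sum_{t\in I}\log\frac{v}{|X\cap V_t|}.$$
Every summand lies in $[0,b]$.

**Three likely events.** Each of the following holds, for all $i<b$ simultaneously, with probability $1-o(1)$.

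*(E1) $F\notin\mathbf J_i$.*

A seed agrees with $F$ on $I_b\subseteq I_i$ with probability $2^{-k}$. So (E1) fails with probability at most $b/n$.

*(E2) If $X$ meets every part, contains $F_t$ for all $t\notin I_i$, and satisfies $x(X,I_i)\le\Lambda$, then $X$ contains a member of $\mathbf J_i$.*

Condition on $F$ and the index sets. Each seed yields a member inside such an $X$ with probability at least $2^{-\Lambda}$, independently of the others. All seeds miss with probability at most $e^{-n}$. A union bound over the at most $b2^n$ pairs $(i,X)$ proves the claim.

*(E3) If run $i$ checks a set $X$ that meets every part and satisfies $x(X,I_i)>\Lambda$, then*
$$x(X,I_i\setminus I_{i+1})\ge(1-1/b)\,\theta_i\Lambda .$$

Run $i$ is determined by $F$, the seeds and $I_0,\dots,I_i$. Condition on these. Then $I_i\setminus I_{i+1}$ is a uniformly random subset containing a fraction $\theta_i$ of $I_i$. So $x(X,I_i\setminus I_{i+1})$ is a sum of values in $[0,b]$ sampled without replacement, with mean $\nu\ge\theta_i\Lambda$.

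Such a sum obeys the Chernoff bound $\Pr[\text{sum}<(1-\gamma)\nu]\le\exp(-\gamma^2\nu/(2b))$ (Hoeffding, 1963, Sec. 6). Take $\gamma=1/b$. For large $b$ we have $\theta_i\ge1/b$ and $\Lambda\ge k/2$, so the bound is at most $\exp(-2^b/(4b^3))$. There are at most $b(T+1)$ pairs $(i,X)$, and $\log T\le b^{1/3}2^{2b/3}$. A union bound proves the claim.

**Each layer yields a short description of part of $F$.** Suppose that (E1)–(E3) hold and that the real run outputs $F$. Fix $i<b$. The final check of $F$ succeeds for $\mathbf M$, but by (E1) it would fail for $\mathbf M_i$. So the real run and run $i$ receive different answers at some check. Let the first such check be the $r_i$-th one, and let $X^i$ be the set checked. The two runs coincide up to that point.

The set $X^i$ contains a member of a layer deeper than $i$, and no member of $\mathbf J_i$. By the first fact, it meets every part and contains $F_t$ for all $t\notin I_{i+1}$. By the second fact and (E2), $x(X^i,I_i)>\Lambda$. By (E3),
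$$\prod_{t\in I_i\setminus I_{i+1}}|X^i\cap V_t|\le v^{\,m_i-m_{i+1}}\,2^{-(1-1/b)\theta_i\Lambda}.\tag{5}$$

**Counting.** Fix the index sets and the seeds. We count the transversals $F$ for which (E1)–(E3) hold and the real run outputs $F$. First specify the query answers of the real run, padded to $q$ bits, and the positions $r_0,\dots,r_{b-1}$. There are at most $2^q(T+1)^b$ choices.

Next reconstruct $F$ in stages. Suppose $F$ is known outside $I_i$, which is trivially so for $i=0$. This determines $\mathbf M_i$. Using $\mathbf M_i$ and the recorded answers, we can simulate the algorithm up to its $r_i$-th check and obtain $X^i$. Since $F_t\in X^i$ for $t\in I_i\setminus I_{i+1}$, inequality (5) bounds the number of possibilities for $F$ on these parts. After stage $b-1$, there are $v^{m_b}$ possibilities on $I_b$.

Multiply these bounds and divide by $v^k$. By (4), the probability that (E1)–(E3) hold and the real run outputs $F$ is at most
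$$2^q\,(T+1)^b\,2^{-(1-1/b)\Lambda\sum_i\theta_i}=2^{\,q-(1-o(1))k\ln b}=o(1).$$
All estimates are uniform in the coins, so they also hold after averaging over them.

**Fixing an instance.** The family $\mathbf M$ is determined by the index sets, the seeds and the values of $F$ outside $I_b$. Given these, $F$ is uniform on $\mathbf J_b$. Hence some choice of them gives success probability $o(1)$ for $F$ uniform on $\mathbf J_b$. Drawing $F$ uniformly from all of $\mathbf M$ adds at most $b/n$.

Finally, $\log d\le k+1$ and $\ln\log n=\ln b+O(1)$. So $q\ge(1-\eta)\log d\cdot\ln\log n$ for large $b$, which gives property 2. ∎

### 4.3 The Role of the Assumptions

Neither randomization nor the assumption on $F$ can be dropped from Corollary 1.

**Proposition 3.** Let $n=kv$ with $v\ge2$. Consider a deterministic black-box algorithm that always outputs $F$ and makes at most $T$ checks. There is a DPI with at most $T+2$ minimal diagnoses, all of cardinality $k$, on which it asks at least $\lfloor k\log(n/k)\rfloor$ queries for one of these diagnoses.

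For $k=\sqrt n$ and polynomial $T$, this is $\Omega(k\log n)$ queries. On the same instance, Corollary 1 gives $O(k)$.

**Proposition 4.** Let $n=kv$ with $v\ge2$. Let the minimal diagnoses be all pairs of axioms within a part, together with one uniformly random transversal $F$. Then $d\le n^2$, but a black-box algorithm with at most $T$ checks and $q$ queries outputs $F$ with probability at most $2^q(T+1)/v^k$.

So Corollary 1 becomes false if "minimum-cardinality" is weakened to "minimal". Theorem 1 accounts for this through the ratios $w(D)/w(F)$.

Finally, for queries $Q\subseteq\mathcal K$, an additive term $\Omega(k)$ is unavoidable even with the full list of diagnoses. The family of all $k$-subsets of $k+1$ axioms shows this (Gonen et al., 2022).

## 5. Related Work

Selecting measurements from a few leading diagnoses goes back to de Kleer and Williams (1989). Shchekotykhin et al. (2012) apply it to ontologies. Rodler et al. (2017) and Rodler (2023) optimize each single query for the given leading diagnoses. Our work takes over their black-box setting and their explicit-entailments queries, but bounds the whole session in terms of all minimal diagnoses. It does not rely on their conjecture about canonical q-partitions.

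Several methods avoid expensive best-first search. They compute arbitrary minimal diagnoses directly (Shchekotykhin et al., 2014), use partial diagnoses (Shchekotykhin et al., 2016), or search stochastically (Feldman et al., 2010). Rodler (2022) compares random and best-first samples empirically. Step 2(b) of Algorithm 2 is a direct computation of this kind. What yields our guarantee is the random thinning that precedes it.

Queries $Q\subseteq\mathcal K$ are group tests. Group testing over a family of candidate sets is studied by Triesch (1996), Gonen et al. (2022) and Nikpey et al. (2024). Their algorithms are given the family or its distribution, whereas we can only test whether a set contains a member. Li et al. (2014) treat independent faults with unequal probabilities and no constraint from a system model. Splitting by random labels, as in Thin, is the tree method of Capetanakis (1979).

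Lemma 2 is inspired by work on sunflowers and thresholds. There, one adds a random set to a member of a family and studies the other members that appear (Alweiss et al., 2021; Frankston et al., 2021; Park and Pham, 2024). Mossel et al. (2022) formulate this as a planted model. We use a weighted first-moment form of the idea, with the oracle producing the planted set.

Hidden random partitions are a standard tool in oracle lower bounds (Karp et al., 1988). The instance in Proposition 4 adapts Angluin's (1988) lower bound for learning monotone formulas. We are not aware of an earlier occurrence of the $\ln\log n$ trade-off, in either direction.

## 6. Conclusions

Short diagnostic sessions do not require many diagnoses, nor the most probable ones. For minimum-cardinality faults, $O(\log\log n)$ arbitrary minimal diagnoses bring the expected number of queries within a factor $(1+\varepsilon)\ln\log n$ of $\log d$, up to $O_\varepsilon(k+1)$ further queries. In the black-box model this factor is optimal in the worst case, even if $2^{n^{1/3}}$ checks are allowed.

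The results have three limits. First, we count queries and not their answering cost, and our queries can contain many axioms. Second, the lower bound uses a background knowledge base of superpolynomial size that the algorithm cannot read. It does not cover methods that inspect that knowledge base or ask about implicit entailments. Third, the constants are not tuned, and we make no experimental claims.

## Appendix A: Proofs

### Proof of Proposition 1

(1) A set entailed by an admissible set is admissible. Deleting more axioms therefore preserves admissibility. Also, $\mathit{Ref}$ entails $(\mathcal K\setminus F)\cup\mathcal B\cup\bigcup P$, so $F$ is a diagnosis.

(2) Go through $X$ once, deleting an axiom whenever the rest is still a diagnosis. By (1), an axiom that could not be deleted at its turn cannot be deleted later.

(3) $\mathit{Ref}$ entails all new positive test cases and no new negative one. So $F$ is a diagnosis of the updated DPI, as in (1). If $X$ omits some $\alpha\in F$, then $\mathcal K\setminus X$ entails the negative test case $\{\alpha\}$. Hence every diagnosis of the updated DPI contains $F$. ∎

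### Proof of Lemma 1

Claim 1 is immediate, as are the other claims for $u=0$. Let $u\ge1$.

The final union of intervals depends only on the labels of the faults, and has length at most $2^{-s}$. The other labels are independent and uniform. This proves claim 2.

For claim 3, let $h$ be the depth at which step 2 stops. If $h\ge2$, more than $2^{h-2}$ intervals were occupied at depth $h-1$, so $2^h<4u$. This inequality also holds for $h=1$. Thus step 2 asks at most $2^{h+1}\le8u$ queries. Step 3 finds at most $u$ intervals, at $s+1$ queries each.

Each round of step 4 asks at most $2u$ queries. After $g$ rounds, the occupied intervals have total length at most $u2^{-h-s-g}$. So there is at most one round if $2^h\ge u/2$, and there are at most $\log u$ rounds in any case.

Step 2 stops at a given depth $h$ only if all $u$ fault labels lie in some half of the $2^h$ intervals. This has probability at most $2^{2^h-u}$. Summing over all $h$ with $2^h<u/2$ gives at most $2^{1-u/2}$. The expected number of rounds is therefore at most $1+2^{1-u/2}\log u\le3$.

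In total, the expected number of queries is at most $1+8u+(s+1)u+6u\le(s+16)u$. ∎

### Proof of Proposition 2

Let the axioms be distinct atoms, and take a fresh atom $Z_D$ for each $D\in\mathbf M$. Put $P=N=\emptyset$, $R=\{\text{consistency}\}$ and
$$\mathcal B:=\{\alpha\to Z_D\mid D\in\mathbf M,\ \alpha\in D\}\cup\Big\{\bigwedge_{D\in\mathbf M}Z_D\to\bot\Big\}.$$
Then $(\mathcal K\setminus X)\cup\mathcal B$ is inconsistent iff $\mathcal K\setminus X$ meets every $D\in\mathbf M$. So $X$ is a diagnosis iff it contains a member of $\mathbf M$.

If $(\mathcal K\setminus X)\cup\mathcal B$ is consistent, it entails no axiom in $X$. Hence $\mathit{Ref}:=(\mathcal K\setminus F)\cup\mathcal B$ has actual diagnosis $F$ for every $F\in\mathbf M$.

For the last claim, let $X'$ arise from $X$ by removing all axioms that occur in positively answered queries. Then $X$ is a diagnosis of the updated DPI iff $X'$ is a diagnosis of the input DPI and meets every negatively answered query. ∎

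### Proof of Proposition 3

Answer a check positively iff the checked set meets every part. Answer each query so that at least half of the transversals consistent with the earlier answers remain consistent. These answers are truthful for the DPI whose minimal diagnoses are all transversals, so at most $T$ checks occur.

Follow the run until the algorithm stops or is about to ask query number $\lfloor k\log v\rfloor$. At least two transversals $F\ne F'$ are still consistent. Let $\mathbf M$ consist of $F$, $F'$ and one transversal from each positively checked set. Then $|\mathbf M|\le T+2$.

All answers so far are truthful for $\mathbf M$, whether the actual diagnosis is $F$ or $F'$. So the algorithm cannot have stopped. ∎

### Proof of Proposition 4

There are $k\binom v2+1\le n^2$ minimal diagnoses. Fix the coins, and stop the algorithm if it exceeds its budgets. Consider the runs, one for each of the $2^q$ strings of query answers, in which checks are answered according to the pairs alone. Together they check or output at most $2^q(T+1)$ sets, and these sets do not depend on $F$.

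A set that contains $F$ and no pair within a part equals $F$. So if $F$ is not among those sets, the real run coincides with one of these runs and does not output $F$. ∎
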